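# The Minimax Rate for Learning the Total Variation Minimizer with Discrete Outcomes and Continuous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for a misspecified model of discrete outcomes can be made robust by targeting the parameter closest to the truth in Total Variation Distance (TVD). We determine how accurately this parameter can be learned from $n$ observations with $D$ continuous covariates. We assume a smooth parametric model, finitely many outcomes, a data density of Hölder smoothness $s>1$, and a unique nondegenerate minimizer at which model and truth cross transversally. Up to logarithmic factors, the minimax rate is $n^{-\rho}$, where

$$
\rho=\min\left\{\frac{s}{2s+1},\ \frac{4s-2}{4s+D+1},\ \frac{s^2}{2s+D}\right\}.
$$

Each of the three exponents is the smallest for some $(s,D)$. A multiscale correction of a kernel estimate attains the rate. The lower bound holds near every smooth positive density that meets these conditions and a mild condition on the crossing. Near such a density, no credible set can both shrink at the parametric rate and retain its coverage uniformly.

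## 1 INTRODUCTION

A misspecified model has no true parameter, so inference must choose its target. Standard Bayesian inference targets the minimizer of the Kullback-Leibler Divergence (KLD), which a small amount of contamination can move very far. Following Jewson et al. (2018), Knoblauch and Vomfell (2020) propose to target the minimizer $\theta^\ast$ of the TVD instead, and to quantify uncertainty about it with the posterior bootstrap.

Continuous covariates are the difficult case for this proposal. For them, Knoblauch and Vomfell give a consistency result for a kernel-smoothed estimator of $\theta^\ast$, without a rate. This leaves open how much the data can reveal about $\theta^\ast$, and hence how concentrated a trustworthy posterior can be.

We answer this for every dimension $D\ge1$ and every smoothness $s>1$, under the conditions of Section 3. Write

$$
\rho_1=\frac{s}{2s+1},\qquad \rho_2=\frac{4s-2}{4s+D+1},\qquad \rho_3=\frac{s^2}{2s+D},\qquad \rho=\min\{\rho_1,\rho_2,\rho_3\}.
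$$

There are three contributions:

1. We construct an estimator of $\theta^\ast$ with error $n^{-\rho}$ up to logarithmic factors (Proposition 1). It does not require the covariate distribution to be known.
2. We prove a local lower bound that matches it up to logarithmic factors (Proposition 2). This also gives the optimal excess TVD and the smallest possible size of valid credible sets (Corollaries 1 and 2).
3. We obtain the same rate for the share of a population whose success probability exceeds a threshold, provided the threshold is crossed transversally (Corollary 4).

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the rates, and Section 5 describes the estimator. The main text contains proof sketches, with full proofs in the Appendix.

## 2 DIVERGENCES & THEIR MINIMIZERS

### 2.1 Minimum distance estimators

The KLD minimizer minimizes an expected loss. Under standard conditions it can be estimated at rate $n^{-1/2}$ with no smoothness of the data density (White, 1982), and the posterior bootstrap is asymptotically normal at that scale (Lyddon et al., 2019).

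Classical guarantees for the TVD are of a different kind. The estimator of Yatracos (1985) finds a model element whose distance from the truth is within a constant factor of the best possible. For general models and unrestricted data distributions, the factor three cannot be improved (Bousquet et al., 2019). Under misspecification, such a guarantee does not imply convergence to $\theta^\ast$.

### 2.2 Nonlinear functionals

The gradient of the TVD is an integral over a region bounded by an unknown level set. The closest earlier work is Chen and Gao (2025). They obtain the exponent $\rho_1$ for integrals over hypersurfaces, and for integrals over upper level sets when $s$ is large enough relative to $D$. Qiao (2021) studies plug-in estimators of surface integrals on level sets. The exponent $\rho_1$ is therefore known for such functionals. To our knowledge, its exact range of validity and the rates outside that range are new.

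The exponent $\rho_2$ is an analogue of the elbow for quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). The exponent $\rho_3$ has no counterpart in that theory. It reflects the fact that our functional is itself only as smooth as the unknown density.

We borrow two techniques. Truncating a higher-order expansion across scales goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Lower bounds from priors with matching moments are due to Lepski et al. (1999) and Cai and Low (2011).

## 3 MOTIVATION

Let $\mathcal X=[0,1]^D$, let $\mathcal Y$ be finite, and let $\Theta\subset\mathbb R^d$ be compact. The model $f_\theta(y|x)$ is infinitely differentiable in $(\theta,x)$ on a neighbourhood of $\Theta\times\mathcal X$. The observations $(x_i,y_i)_{i\le n}$ are i.i.d. with joint density $p(x,y)$ and covariate density $p^x=\sum_yp(\cdot,y)$.

Put $m=\lceil s\rceil$. The Hölder norm $\|\cdot\|_s$ of $C^s$ bounds the $x$-derivatives of order at most $m-1$, together with the $(s-m+1)$-Hölder constants of those of order $m-1$.

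### 3.1 Why is the TVD different?

Define the residual and its parameter gradient by

$$
g_{\theta,y}[p]=p(\cdot,y)-f_\theta(y|\cdot)\,p^x,\qquad a_{\theta,y}[p]=-p^x\,\nabla_\theta f_\theta(y|\cdot).
$$

Both are linear in $p$. Since the residuals sum to zero over $y$, the TVD between $p$ and $f_\theta p^x$ is

$$
L_p(\theta)=\frac12\sum_y\int|g_{\theta,y}[p]|\,dx=\sum_y\int (g_{\theta,y}[p])_+\,dx .
$$

When the residuals have zero sets of measure zero, its gradient is

$$
\Psi_p(\theta)=\sum_y\int a_{\theta,y}[p]\;1\{g_{\theta,y}[p]>0\}\,dx. \tag{1}
$$

The minimizer $\theta^\ast(p)$ thus depends on the surfaces along which model and truth cross.

The unsmoothed empirical TVD cannot locate these surfaces. The $x_i$ are almost surely distinct, so that loss reduces to $n^{-1}\sum_i\{1-f_\theta(y_i|x_i)\}$. For example, take a Bernoulli$(\theta)$ model and a true success probability of $0.6$ at every $x$. The limiting loss is minimized at $\theta=1$.

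### 3.2 Regularity

Call $g\in C^1(\mathcal X)$ *transversal* if

$$
Q(g):=\sum_{i=1}^Dx_i(1-x_i)(\partial_ig)^2>0\quad\text{at every zero of }g,
$$

where $x_i$ here denotes the $i$th coordinate. In the interior, this says that $\nabla g\neq0$. On the boundary, it says that the zero set is not tangent to a face of the cube and avoids its vertices.

**Assumption 1.** The density $p$ is $C^1$, and $L_p$ has a unique minimizer $\theta^\ast(p)$, which is interior to $\Theta$. Every residual $g_{\theta^\ast,y}[p]$ is transversal, and $\nabla^2L_p(\theta^\ast)$ is positive definite.

The Hessian exists by Lemma 2. We call such a density *regular*. An *$s$-class* is a set of regular densities that is bounded in $C^s$ and closed in $C^1$. By Lemma 2, the densities in a small closed $C^s$-ball around a regular $C^s$ density form an $s$-class.

The lower bound also needs a crossing that affects the parameter.

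**Assumption 2.** There are an interior point $x_0$ and outcomes $y_1\ne y_2$ such that $g_{\theta^\ast,y_1}[p](x_0)=0$ and $\nabla_\theta f_{\theta^\ast}(y_1|x_0)\ne0$. If $|\mathcal Y|>2$, then also $g_{\theta^\ast,y_2}[p](x_0)\ne0$.

These assumptions describe misspecified models: under correct specification the residuals vanish identically. The misspecification can, however, be arbitrarily slight.

**Example.** Take logistic or probit regression with an intercept, uniform covariates, and $0$ in the interior of $\Theta$. Contaminate the model at $\theta=0$ by setting

$$
p(1|x)=(1-\varepsilon)\cdot\tfrac12+\varepsilon\cos^2(\pi x_1).
$$

For every sufficiently small $\varepsilon>0$, both assumptions hold with $\theta^\ast=0$ (Appendix A.6).

## 4 HOW FAST CAN THE TARGET BE LEARNED?

Throughout, $s>1$, $D$ and the model are fixed. Constants $c,C>0$ may depend on them and on the class of densities, and may change from line to line.

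### 4.1 Upper bound

**Proposition 1.** *Let $\mathcal P$ be an $s$-class. For all large $n$, the estimator $\hat\theta$ of Algorithm 1 satisfies*

$$
\sup_{p\in\mathcal P}\ \mathbb P_p\left(|\hat\theta-\theta^\ast(p)|>n^{-\rho}(\log n)^C\right)\le \frac Cn .
$$

*Proof sketch.* Near $\theta^\ast$, the quantities $|\Psi_p(\theta)|$ and $|\theta-\theta^\ast|$ are comparable, so it suffices to estimate (1). We expand it to order $\lceil s\rceil$ around a pilot estimate and split each term by scale. Pieces too small to matter are dropped. The definition of $\rho$ is exactly what makes every remaining piece estimable with standard deviation $n^{-\rho}$, up to logarithms. ∎

### 4.2 Lower bound

Set $r_n=n^{-\rho}$ if $\rho=\min\{\rho_1,\rho_2\}$, and $r_n=n^{-\rho}(\log n)^{-s}$ otherwise.

**Proposition 2.** *Let $p_0$ be an infinitely differentiable, strictly positive density satisfying Assumptions 1 and 2. Let $\mathcal P_0$ consist of the densities with $\|p-p_0\|_s\le\delta$, for any sufficiently small $\delta>0$. Then*

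$$
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{p\in\mathcal P_0}\ \mathbb P_p\left(|\hat\theta-\theta^\ast(p)|\ge c\,r_n\right)\ge\frac13 .
$$

*Proof sketch.* There are three ways to move a crossing surface without being detected.

The first shifts the whole surface, which gives $\rho_1$. The second adds small bumps with random signs. Their linear effects cancel but their quadratic effects accumulate, which gives $\rho_2$.

The third adds a ripple of half-period $b$ and height $b^s$ to the residual, parallel to the surface. Each patch of the surface is then displaced by an integer multiple of $b$. Even multiples place the crossing on a crest and odd multiples place it in a trough, which changes $\theta^\ast$ by order $b^s$. The data locate a patch only to precision $n^{-s/(2s+D)}$. For $b$ slightly smaller than this, they cannot reveal the parity, which gives $\rho_3$. ∎

Comparing the three exponents gives the following picture.

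| Smoothness | $\rho=\rho_1$ exactly when | In higher dimensions |
|---|---|---|
| $1<s\le2$ | $D\le2s^2-s$ | $\rho=\rho_3$ |
| $2<s<2+\sqrt2$ | $D\le4s-1-2/s$ | $\rho=\rho_2$, then $\rho=\rho_3$ |
| $s\ge2+\sqrt2$ | $D\le4s-1-2/s$ | $\rho=\rho_2$ |

For $s=2$, the rate is $n^{-2/5}$ with up to six covariates and $n^{-4/(4+D)}$ with more.

### 4.3 Excess TVD

**Corollary 1.** *For $\mathcal P_0$ as in Proposition 2,*

$$
c\,r_n^2\le\inf_{\hat\theta}\sup_{p\in\mathcal P_0}\mathbb E_p\big[L_p(\hat\theta)-L_p(\theta^\ast(p))\big]\le n^{-2\rho}(\log n)^C
$$

*for all large $n$.*

### 4.4 Credible sets

The next result applies to every prior and every form of bootstrap.

**Corollary 2.** *Let $\mathcal P_0$ be as in Proposition 2 and let $\alpha<1/2$. Suppose that random sets $C_n$ satisfy $\liminf_n\inf_{\mathcal P_0}\mathbb P_p(\theta^\ast(p)\in C_n)\ge1-\alpha$. Then*

$$
\liminf_{n\to\infty}\sup_{p\in\mathcal P_0}\mathbb P_p(\operatorname{diam}C_n\ge c\,r_n)>0 .
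$$

*Conversely, for every $\eta>0$, the ball of radius $n^{-\rho+\eta}$ around $\hat\theta$ has coverage tending to one uniformly over $\mathcal P_0$.*

Since $\rho<1/2$ for all $s$, credible sets of diameter $O(n^{-1/2})$ cannot have uniform coverage over any such neighbourhood.

### 4.5 Unknown smoothness

**Corollary 3.** *Fix $1<s_-<s_+$ and $\eta>0$. There is a single estimator whose error is at most $2n^{-\rho(s,D)+\eta}$, with probability at least $1-C/n$ for large $n$, on every $s$-class with $s\in[s_-,s_+]$.*

## 5 MULTISCALE CORRECTION

### 5.1 Integrals over level sets

Each coordinate of each summand in (1) has the form

$$
V(p)=\int a[p]\;1\{g[p]>0\}\,dx,
$$

where $a$ and $g$ are maps $u\mapsto\sum_y\gamma_y(x)u(x,y)$ with known smooth coefficients $\gamma_y$.

Let $K_h$ be the boundary-corrected kernel of Appendix A.2. Define the bandwidths

$$
h_0=n^{-1/(2s+D)},\qquad h_\ell=2^{-\ell}h_0\quad(\ell\le J),
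$$

where $J$ is the largest integer with $h_J^s\ge n^{-\rho}$. Since $\rho\ge s/(2s+D)$, we have $J\geq0$.

Take disjoint folds $I_0,\dots,I_m$ of size $\lfloor n/(m+1)\rfloor$, and put

$$
\hat p^{(j)}_h(x,y)=\frac1{|I_j|}\sum_{i\in I_j}K_h(x,x_i)1\{y_i=y\}.
$$

The pilot is $\tilde p=\hat p^{(0)}_{h_0}$. For $j\geq1$, the increments are

$$
\hat e^{(j)}_0=\hat p^{(j)}_{h_0}-\tilde p,\qquad \hat e^{(j)}_\ell=\hat p^{(j)}_{h_\ell}-\hat p^{(j)}_{h_{\ell-1}}\quad(1\le\ell\le J).
$$

Let $H$ be a smooth nondecreasing function that equals $0$ below $-1/n$ and $1$ above $1/n$, with $H'\le Cn$. Put $F(u)=\int a[u]H(g[u])\,dx$. The $k$th derivative of $F$ at $\tilde p$ in direction $u$ is $\Lambda_k(u,\dots,u)$, where

$$
\Lambda_k(u_1,\dots,u_k)=\int\Big\{a[\tilde p]\,g[u_1]\,H^{(k)}(g[\tilde p])+k\,a[u_1]\,H^{(k-1)}(g[\tilde p])\Big\}\prod_{j=2}^kg[u_j]\,dx .
$$

To a tuple of scales $\boldsymbol\ell\in\{0,\dots,J\}^k$, assign the size

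$$
S(\boldsymbol\ell)=\Big(\min_jh_{\ell_j}\Big)^{1-k}\prod_jh_{\ell_j}^s .
$$

The estimator keeps the tuples whose size exceeds the target error:

$$
\hat V=F(\tilde p)+\sum_{k=1}^m\frac1{k!}\sum_{\boldsymbol\ell:\,S(\boldsymbol\ell)>n^{-\rho}}\Lambda_k\big(\hat e^{(1)}_{\ell_1},\dots,\hat e^{(k)}_{\ell_k}\big). \tag{2}
$$

**Proposition 3.** *Let $\mathcal G$ be a $C^1$-compact set of transversal functions. For all large $n$,*

$$
\mathbb P_p\left(|\hat V-V(p)|>n^{-\rho}(\log n)^C\right)\le\frac14 .
$$

*This holds uniformly over densities in a bounded subset of $C^s$ with $g[p]\in\mathcal G$, and over coefficients of $a$ and $g$ that are uniformly bounded in each $C^N$.*

The result also applies outside minimum distance estimation.

**Corollary 4.** *Let $\mathcal Y=\{0,1\}$, $t\in(0,1)$ and $V(p)=\mathbb P_p\{p(1|x)>t\}$. Let $p_0$ be infinitely differentiable and strictly positive. Suppose that $p_0(\cdot,1)-tp_0^x$ is transversal and has an interior zero. On every sufficiently small $C^s$-ball around $p_0$, the upper and lower bounds of Propositions 1 and 2 hold for estimating $V(p)$.*

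### 5.2 Finding the minimizer

Let $\Theta_n=\Theta\cap n^{-1}\mathbb Z^d$.

> **Algorithm 1: Corrected TVD minimization**
>
> **Input:** $(x_i,y_i)_{i\le n}$ and $s$.
>
> 1. Compute the full-sample kernel estimate $\hat p$ at bandwidth $h_0$. Let $\tilde\theta$ minimize $L_{\hat p}$ over $\Theta_n$.
> 2. Form $G=\lceil(\log n)^2\rceil$ disjoint groups of size $\lfloor n/G\rfloor$.
> 3. For each $\theta\in\Theta_n$, estimate each coordinate of each summand in (1) by applying (2) within each group.
> 4. Take medians over the groups and sum over $y$ to obtain $\hat\Psi(\theta)$.
> 5. **Return** a minimizer $\hat\theta$ of $|\hat\Psi(\theta)|$ over $\{\theta\in\Theta_n:|\theta-\tilde\theta|\le1/\log n\}$.

Step 1 is a version of the kernel surrogate of Knoblauch and Vomfell (2020). Here it serves only to select the right stationary point.

## 6 CONCLUSION

For finitely many outcomes and regular misspecification, we have determined up to logarithms how fast the TVD minimizer can be learned, in every dimension and for every smoothness above one. The rate is always slower than the parametric rate available for the KLD minimizer, and valid credible sets must reflect this.

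The exact logarithmic factors remain open, as does the construction of a posterior with asymptotically exact coverage. The constants are not uniform as the misspecification vanishes, and we make no claim about the practical performance of Algorithm 1.

## A Proofs

### A.1 Two preliminary lemmas

**Lemma 1.** *Let $\mathcal G$ be a $C^1$-compact set of transversal functions. For all $g$ in a $C^1$-neighbourhood of $\mathcal G$, we have $Q(g)\ge c$ on $\{|g|\le c\}$, and*

$$
\operatorname{Leb}\big(\{|g|\le t\}\cap B(x,r)\big)\le C\,t\,r^{D-1}\qquad(t\le c,\ r>0,\ x\in\mathcal X).
$$

*Proof.* Fix $g_0\in\mathcal G$. At each zero there is a coordinate $i$ with $0<x_i<1$ and $\partial_ig_0\neq0$. The zero therefore has a neighbourhood in $\mathcal X$ that is a box, on which $|\partial_ig_0|$ is bounded below and $g_0$ has strictly opposite signs on the two faces orthogonal to direction $i$.

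Finitely many such boxes cover the zero set, and $|g_0|$ is bounded below outside them. These properties, and a positive lower bound on $|g_0|+Q(g_0)$, persist under small $C^1$ perturbations. Integrating first in direction $i$ in each box gives the volume bound. A finite cover of $\mathcal G$ makes the constants uniform. ∎

**Lemma 2.** *The Hessian in Assumption 1 exists, and regularity is an open condition in $C^1$. On an $s$-class $\mathcal P$,*

$$
c|\theta-\theta^\ast|^2\le L_p(\theta)-L_p(\theta^\ast)\le C|\theta-\theta^\ast|^2\qquad(\theta\in\Theta). \tag{3}
$$

*There is also $c_0>0$ such that the ball $|\theta-\theta^\ast(p)|\le c_0$ lies in $\Theta$, and on it*

$$
cI\preceq\nabla^2L_p(\theta)\preceq CI,\qquad c|\theta-\theta^\ast|\le|\Psi_p(\theta)|\le C|\theta-\theta^\ast|. \tag{4}
$$

*The corresponding residuals $g_{\theta,y}[p]$ lie in a $C^1$-compact set of transversal functions.*

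*Proof.* Suppose that all residuals at $(p_0,\theta_0)$ are transversal. For nearby $(p,\theta)$, their zero sets are null by Lemma 1, so dominated convergence gives (1).

In each box from the previous proof, the zero set is a graph $x_i=\sigma(x_{-i};p,\theta)$. The implicit function theorem gives $\nabla_\theta\sigma=-a_{\theta,y}[p]/\partial_ig_{\theta,y}[p]$. Using a partition of unity and differentiating the limits of integration, we obtain

$$
\nabla^2L_p(\theta)=\sum_y\left\{\int_{g>0}\nabla_\theta^2g\,dx+\int_{g=0}\frac{aa^\top}{|\nabla_xg|}\,d\mathcal H^{D-1}\right\},
$$

where $g=g_{\theta,y}[p]$ and $a=a_{\theta,y}[p]$. The graph representation shows that this is jointly continuous in $p\in C^1$ and $\theta$.

Now let $p_0$ be regular, with minimizer $\theta_0$. For $p$ near $p_0$, the Hessian bounds hold on a fixed ball around $\theta_0$. Moreover, $\sup_\theta|L_p-L_{p_0}|\le C\|p-p_0\|_\infty$. Hence all minimizers of $L_p$ approach $\theta_0$ as $p\to p_0$, and outside the ball $L_p$ exceeds its minimum by a fixed amount.

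This proves all the claims near $p_0$. An $s$-class is compact in $C^1$ because $s>1$, so a finite cover completes the proof. ∎

### A.2 Proposition 3

In this subsection, $\lesssim$ hides constants and powers of $\log n$, and $\|\cdot\|$ is the supremum norm. Put $b=h_J$. The definition of $J$ and the inequality $\rho\le\rho_3$ give

$$
b^s\le2^sn^{-\rho},\qquad h_0^s\le b\le h_0 . \tag{5}
$$

**Step 1: the kernel.** Take a smooth function $\phi$ supported in $[0,1]$ with $\int t^j\phi(t)\,dt=1\{j=0\}$ for $0\le j\le m$. Take a smooth $\chi_0$ equal to one on $[0,1/3]$ and zero on $[2/3,1]$. For $h\le1/3$, let $K_h$ be the $D$-fold tensor product of

$$
\frac1h\left\{\chi_0(t)\,\phi\Big(\frac{t'-t}h\Big)+(1-\chi_0(t))\,\phi\Big(\frac{t-t'}h\Big)\right\}.
$$

This kernel reproduces polynomials of degree at most $m$ on $\mathcal X$, and

$$
|\partial_x^\alpha K_h(x,x')|\le C_\alpha h^{-D-|\alpha|}1\{|x-x'|_\infty\le h\}.
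$$

Subtracting the Taylor polynomial of $p$ at $x$ therefore gives

$$
\partial^\alpha K_hp=1\{|\alpha|<m\}\,\partial^\alpha p+O(h^{s-|\alpha|}). \tag{6}
$$

Condition on the pilot, and let $e_\ell$ be the conditional mean of $\hat e^{(j)}_\ell$. Then $e:=\sum_\ell e_\ell=K_bp-\tilde p$. We claim that, with probability at least $1-1/n$,

$$
\|\partial^\alpha e_\ell\|\le C(\log n)\,h_\ell^{s-|\alpha|}\qquad(0\le\ell\le J,\ |\alpha|\le m+1). \tag{7}
$$

For $\ell\ge1$, this follows from (6). For $\ell=0$, the standard deviation at a point is at most $C(nh_0^D)^{-1/2}h_0^{-|\alpha|}=Ch_0^{s-|\alpha|}$. Bernstein's inequality on a polynomially fine grid, together with the derivative bounds on the kernel, then gives (7).

Work on this event, and put $u_\tau=\tilde p+\tau e$ for $\tau\in[0,1]$. By (6) and (7), $u_\tau\to p$ uniformly in $C^1$. Lemma 1 therefore applies to $g[u_\tau]$ for large $n$. It also gives

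$$
|F(K_bp)-V(p)|\le C(b^s+n^{-1}), \tag{8}
$$

since $H(g[K_bp])$ differs from $1\{g[p]>0\}$ only where $|g[p]|\le Cb^s+1/n$.

**Step 2: integration by parts.** Write $g=g[u_\tau]$. Let $\chi_1$ be a fixed smooth cutoff that equals one near zero and is supported in the interval $(-c,c)$ of Lemma 1. Define

$$
W_i=\chi_1(g)\,\frac{x_i(1-x_i)\,\partial_ig}{Q(g)},\qquad \mathcal Dv=-\operatorname{div}(vW).
$$

The field $W$ is tangent to every face of the cube, so integration by parts produces no boundary terms. Also, $W\cdot\nabla g=1$ where $|g|\le1/n$. Hence

$$
\int v\,H^{(k)}(g)\,dx=\int(\mathcal D^{k-1}v)\,H'(g)\,dx\qquad(k\ge1). \tag{9}
$$

By Lemma 1, the measure $d\nu_\tau=\{1+H'(g)\}\,dx$ satisfies

$$
\nu_\tau(\mathcal X)\le C,\qquad \nu_\tau(B(x,r))\le Cr^{D-1}. \tag{10}
$$

**Step 3: the Taylor remainder.** Define $w(j)=\max\{b^{-j/s},\,b^{s-1-j}\}$. This function is increasing and log-convex with $w(0)=1$, so $w(i)w(j)\le w(i+j)$.

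For $|\alpha|=j\le m$, we claim that

$$
\|\partial^\alpha e\|\lesssim b\,w(j),\qquad \|\partial^\alpha u_\tau\|+\|\partial^\alpha\nabla u_\tau\|\lesssim w(j). \tag{11}
$$

By (7), $\|\partial^\alpha e\|\lesssim\max\{h_0^{s-j},b^{s-j}\}$. For $j\le s$, (5) bounds this by $b^{1-j/s}$, and for $j>s$ it equals $b^{s-j}$. This proves the first claim. For the second, (6) and (7) bound the left side by $\max\{1,b^{s-1-j}\}\le w(j)$, up to logarithms.

The field $W$ is a smooth function of $(x,g,\nabla g)$ with bounded derivatives on the relevant range. The chain rule thus gives $\|\partial^\alpha W\|\lesssim w(|\alpha|)$.

The derivative of order $m+1$ of $\tau\mapsto F(u_\tau)$ is

$$
\int a[u_\tau]\,g[e]^{m+1}H^{(m+1)}(g)\,dx+(m+1)\int a[e]\,g[e]^mH^{(m)}(g)\,dx .
$$

After applying (9), each term contains $m+1$ factors of $e$ and at most $m$ derivatives in total. By (10) and (11), the whole expression is

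$$
\lesssim b^{m+1}w(m)=b^s,
$$

because $m\ge s$. Combining Taylor's theorem with (8),

$$
\Big|V(p)-F(\tilde p)-\sum_{k=1}^m\frac1{k!}\sum_{\boldsymbol\ell}\Lambda_k(e_{\ell_1},\dots,e_{\ell_k})\Big|\lesssim n^{-\rho}. \tag{12}
$$

**Step 4: the dropped terms.** At $\tau=0$, (6) and (7) bound the derivatives of order $j$ of $\tilde p$, $\nabla\tilde p$ and $W$ by $Ch_0^{-j}$. By (9), $\Lambda_k(v_1,\dots,v_k)$ is therefore a sum of boundedly many integrals of the form

$$
\int \gamma(x)\prod_{j=1}^k\partial^{\alpha_j}v_j(x,y_j)\,d\nu_0,\qquad \sum_j|\alpha_j|\le k-1,\qquad \|\gamma\|\le Ch_0^{-(k-1-\sum_j|\alpha_j|)}. \tag{13}
$$

The term $\int a[v_1]H(g[\tilde p])\,dx$ in $\Lambda_1$ also has this form, since $dx\le d\nu_0$.

Equations (7) and (13) give $|\Lambda_k(e_{\ell_1},\dots,e_{\ell_k})|\lesssim S(\boldsymbol\ell)$. There are $O((\log n)^m)$ tuples, so those omitted from (2) contribute $\lesssim n^{-\rho}$ in total.

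**Step 5: the retained terms.** Write $\hat e^{(j)}_{\ell_j}=e_{\ell_j}+\zeta_j$. The $\zeta_j$ are centred and independent of each other and of the pilot. With $h=h_{\ell_j}$, the kernel bounds give

$$
\big|\mathbb E\,\partial^\alpha\zeta_j(x,y)\,\partial^\alpha\zeta_j(x',y)\big|\le\frac{Ch^{-2|\alpha|}}{nh^D}\Big(1\{|x-x'|_\infty\le4h\}+h^D\Big).
$$

Expand $\Lambda_k$ by multilinearity. Its error is a sum of terms $T_A$ over nonempty sets $A\subset\{1,\dots,k\}$, where $T_A$ has $\zeta_j$ in the positions $j\in A$ and $e_{\ell_j}$ elsewhere.

Square each integral (13) and take expectations. Keep the last bracket above for an index of $A$ with the smallest bandwidth $h_A$, and bound it by two for the other indices. By (10),

$$
\mathbb E\,T_A^2\lesssim S(\boldsymbol\ell)^2\,h_A^{D-1}\prod_{j\in A}\big(nh_{\ell_j}^{2s+D}\big)^{-1}. \tag{14}
$$

Write the bandwidths in decreasing order as $n^{-\beta_1},\dots,n^{-\beta_k}$. Every factor in the last product is at least one. It is therefore enough to consider $A=\{1,\dots,j\}$ in this ordering. The next lemma shows that (14) is then $\lesssim n^{-2\rho}$.

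**Lemma 3.** *Let $1/(2s+D)\le\beta_1\le\dots\le\beta_k\le\rho/s$. Put $B_j=\sum_{i\le j}\beta_i$ and $\Sigma_j=sB_j-(j-1)\beta_j$. If $\Sigma_k<\rho$, then for every $j\le k$,*

$$
2\Sigma_k+(D-1)\beta_j+j-(2s+D)B_j\ge2\rho .
$$

*Proof.* Consider the affine function $\varphi(\beta)=s\beta+\sum_{i<k}(s\beta_i-\beta)$. Since $\rho\le\rho_3$, we have $s\beta_i\ge\rho/s$. Hence

$$
\varphi(\rho/s)\ge\rho>\Sigma_k=\varphi(\beta_k).
$$

So $\varphi$ is strictly increasing, which means $k<s+1$. For $k\geq2$, it also follows that

$$
\Sigma_k\ge\varphi(\beta_{k-1})=\Sigma_{k-1}+(s-1)\beta_{k-1}.
$$

By induction, $\Sigma_j\le\Sigma_k<\rho$ for all $j\le k$.

Fix $j$ and write $\beta=\beta_j$. Replacing $\Sigma_k$ by $\Sigma_j$, it suffices to prove that

$$
N:=j-DB_j+(D+1-2j)\beta\ge2\rho .
$$

We have two upper bounds,

$$
B_j\le j\beta\qquad\text{and}\qquad B_j\le\frac{\rho+(j-1)\beta}{s},
$$

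which agree at $\beta_\ast=\rho/\{j(s-1)+1\}\le\rho/s$. For $\beta\le\beta_\ast$, the first gives $N\ge j-\{j(D+2)-D-1\}\beta$, which is decreasing in $\beta$. On $[\beta_\ast,\rho/s]$, the second gives an affine lower bound on $N$. It remains to check the points $\rho/s$ and $\beta_\ast$.

At $\beta=\rho/s$, the lower bound equals

$$
1-\frac\rho s+(j-1)\Big(1-\frac{\rho}{\rho_3}\Big).
$$

This is at least $2\rho$, because $\rho\le\rho_3$ and $\rho\le\rho_1$.

At $\beta=\beta_\ast$, the lower bound is at least $2\rho$ exactly when

$$
\rho\le E_j:=\frac{j\{j(s-1)+1\}}{2sj+1+(j-1)D}.
$$

Here $E_1=\rho_1$ and $E_2=\rho_2$. If $j\ge3$, then $j<s+1$ forces $s>2$. After clearing denominators, $E_j-E_2$ has numerator

$$
D(j-2)\{(s-1)(j-2)-1\}+\Big[j\{j(s-1)+1\}(4s+1)-(2s-1)(4sj+2)\Big].
$$

The first term is nonnegative, and the second is at least $(2s-1)(j-2)$. So $E_j\ge\rho$ in all cases. ∎

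For a retained tuple, $S(\boldsymbol\ell)=n^{-\Sigma_k}>n^{-\rho}$, so the lemma applies. Combining (12) with Steps 4 and 5, the conditional mean squared error of $\hat V$ is $\lesssim n^{-2\rho}$ on the event (7). Markov's inequality proves Proposition 3. ∎

### A.3 Proposition 1

By Lemma 2, Proposition 3 applies uniformly to all summands of (1) with $|\theta-\theta^\ast|\le c_0$. Replacing $n$ by the group size changes the error only by a power of $\log n$.

By Hoeffding's inequality, each median fails with probability at most $e^{-G/8}$. Since $|\Theta_n|\le Cn^d$, with probability at least $1-C/n$ we have

$$
|\hat\Psi(\theta)-\Psi_p(\theta)|\le t_n:=n^{-\rho}(\log n)^C
$$

at all grid points within $c_0$ of $\theta^\ast$.

As in (6) and (7), $\|\hat p-p\|_\infty\le Ch_0^s\log n$ with probability at least $1-1/n$. By (3), this implies $|\tilde\theta-\theta^\ast|^2\le Ch_0^s\log n$.

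For large $n$, the search region in Step 5 of the algorithm therefore lies within $c_0$ of $\theta^\ast$. It also contains a grid point $\theta'$ with $|\theta'-\theta^\ast|\le C/n$. By (4),

$$
c|\hat\theta-\theta^\ast|\le|\Psi_p(\hat\theta)|\le|\hat\Psi(\theta')|+t_n\le2t_n+C/n .\qquad∎
$$

### A.4 Proposition 2

We prove the following statement.

**Lemma 4.** *For each $\tau>0$, there are $c>0$, points $\bar\theta=\bar\theta_n$, and priors $\Pi_0,\Pi_1$ on $\mathcal P_0$, depending on $n$, such that:*

- *the two marginal laws of the sample are within TVD $\tau$ for large $n$;*
- *$\Pi_0(|\theta^\ast-\bar\theta|\le cr_n)\to1$ and $\Pi_1(|\theta^\ast-\bar\theta|\ge4cr_n)\to1$.*

Given an estimator, consider the test that rejects $\Pi_0$ when $|\hat\theta-\bar\theta|>2cr_n$. Its two error probabilities sum to at least $1-\tau$. Taking $\tau=1/3$ therefore gives Proposition 2.

**Local coordinates.** Write $\theta_0=\theta^\ast(p_0)$ and $g_\theta=g_{\theta,y_1}[p_0]$. Relabel the coordinates so that $\partial_Dg_{\theta_0}(x_0)\ne0$, and let $u$ denote the first $D-1$ of them. For $\theta$ near $\theta_0$, the pair $(u,g_\theta)$ is a smooth coordinate system on a fixed neighbourhood $U$ of $x_0$. Put $z=g_{\theta_0}(x)$.

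For $\xi$ supported in $U$ and small in $C^1$, define

$$
p^{(\xi)}(x,y)=p_0(x,y)+\xi(x)\big(1\{y=y_1\}-1\{y=y_2\}\big).
$$

This is a density with the same covariate distribution as $p_0$. Let $R(u)$ be the value of $\xi$ at the unique point above $u$ where $g_\theta+\xi=0$. By (1),

$$
\Psi_{p^{(\xi)}}(\theta)-\Psi_{p_0}(\theta)=\Gamma_\theta(\xi):=\int\!\!\int_{-R(u)}^0A_\theta(u,v)\,dv\,du,\qquad A_\theta=\frac{\iota\,a_{\theta,y_1}[p_0]}{|\partial_Dg_\theta|}. \tag{15}
$$

Here $A_\theta$ is expressed in the coordinates $(u,v)=(u,g_\theta)$. For binary outcomes $\iota=2$, since the two summands of (1) contribute equally. Otherwise $\iota=1$, since by Assumption 2 the residual of $y_2$ keeps its sign on $U$.

The derivatives of $A_\theta$ are bounded uniformly in $\theta$ near $\theta_0$. After shrinking $U$, one coordinate of $A_\theta$ has constant sign and is bounded away from zero.

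Let $\chi$ be a smooth $[0,1]$-valued function supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\psi$ be a smooth $[0,1]$-valued function supported in the unit cube of $\mathbb R^{D-1}$ and equal to one on a subcube. For a scale $h$, pack a fixed cube in $u$-space with order $h^{1-D}$ disjoint cubes of side $h$. Let $\psi_j$ be the copy of $\psi$ on cube $j$.

In Cases 2 and 3, the perturbations on different cubes are independent and bounded by $Ch^s$. Each cube then contributes at most $Ch^{s+D-1}$ to (15), so

$$
\mathbb E|\Gamma_\theta-\mathbb E\Gamma_\theta|^2\le Ch^{2s+D-1}. \tag{16}
$$

Each perturbation below is a sum of at most two functions whose derivatives of order $j$ are $O(\kappa t^{s-j})$ for some scale $t\to0$. Here $\kappa>0$ is a small constant. Thus $\|\xi\|_s\le C\kappa\le\delta$ and $\|\xi\|_{C^1}\to0$.

By (4), it suffices to find $\bar\theta\to\theta_0$ with two properties. Under $\Pi_0$ we need $\Psi_p(\bar\theta)=o_P(r_n)$. Under $\Pi_1$ we need $|\Psi_p(\bar\theta)|\ge cr_n$ with probability tending to one.

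**Case 1: $\rho=\rho_1$.** Put $b=n^{-1/(2s+1)}$ and

$$
\xi=\kappa b^s\psi_\ast(u)\chi(z/b),
$$

where $\psi_\ast$ is a fixed nonnegative bump, equal to one if $D=1$. Let $\Pi_0$ and $\Pi_1$ be the point masses at $p_0$ and $p^{(\xi)}$, and let $\bar\theta=\theta_0$.

For large $n$, $R(u)=\kappa b^s\psi_\ast(u)$, so $|\Gamma_{\theta_0}|\ge c\kappa b^s=c\kappa r_n$. The $\chi^2$-divergence for one observation is at most $C\kappa^2b^{2s+1}=C\kappa^2/n$. For small $\kappa$, the sample laws are therefore within TVD $\tau$.

**Case 2: $\rho=\rho_2$.** The inequality $\rho_2\le\rho_1$ gives $D\ge4s-1-2/s>2s-1$. Put $h=n^{-2/(4s+D+1)}$, $\Pi_0=\delta_{p_0}$ and $\bar\theta=\theta_0$. Under $\Pi_1$, draw independent uniform signs $\omega_j$ and set

$$
\xi=\kappa h^s\sum_j\omega_j\psi_j(u)\,(1+z/h)\,\chi(z/h).
$$

On cube $j$, write $t=\kappa h^s\psi_j(u)$. The crossing lies where $\chi=1$, so $R=\omega_jt/(1+\omega_jt/h)$. Consequently,

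$$
\mathbb ER=-\frac{t^2/h}{1-t^2/h^2}.
$$

Since $\Gamma_{\theta_0}=\int A_{\theta_0}(u,0)R(u)\,du+O(h^{2s})$, we obtain

$$
|\mathbb E\Gamma_{\theta_0}|\ge c\kappa^2h^{2s-1}=c\kappa^2r_n .
$$

Because $D>2s-1$, the variance (16) is $o(r_n^2)$.

Let $v_j\le C\kappa^2h^{2s+D}$ be the one-observation $\chi^2$-divergence caused by bump $j$. With $\omega'$ an independent copy of $\omega$, the $\chi^2$-divergence of the sample mixture from $p_0^{\otimes n}$ is

$$
\mathbb E\Big(1+\sum_j\omega_j\omega_j'v_j\Big)^n-1\le\exp\Big(\tfrac12n^2\sum_jv_j^2\Big)-1\le e^{C\kappa^4}-1 .
$$

This is as small as required when $\kappa$ is small.

**Case 3: $\rho=\rho_3<\min\{\rho_1,\rho_2\}$.** Here $D>2s^2-s$. Put

$$
h=n^{-1/(2s+D)},\qquad M=4\lceil\log n\rceil,\qquad b=\kappa h^s/M,
$$

so that $b^s$ is of order $r_n$. Set

$$
\xi=\sum_j\psi_j(u)\,\chi(z/h)\,\big\{\omega_jb+\kappa b^s\cos(\pi z/b)\big\}.
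$$

The $\omega_j$ are independent copies of $\operatorname{Binomial}(M,1/2)-M/2$, conditioned to be even under $\Pi_0$ and odd under $\Pi_1$. For any function $\varphi$,

$$
\mathbb E_0\varphi(\omega_j)-\mathbb E_1\varphi(\omega_j)=2^{1-M}\sum_{k=0}^M(-1)^k\binom Mk\varphi(k-M/2).
$$

The right side is a finite difference of order $M$. The two laws therefore share their first $M-1$ moments, and both have mean zero. The same identity gives

$$
\mathbb E_0\cos(\pi t\omega_j)-\mathbb E_1\cos(\pi t\omega_j)=2\sin^M(\pi t/2). \tag{17}
$$

*The samples are indistinguishable.* Condition on the covariates, whose law is the same under both priors. The outcomes in different cells $\operatorname{supp}\{\psi_j(u)\chi(z/h)\}$ are then independent.

In cell $j$, the likelihood ratio relative to $\omega_j=0$ is $\prod_i\{1+(\omega_j/M)Z_i\}$. Under that reference law, the $Z_i$ are conditionally independent and centred, with $|Z_i|\le Ch^s$.

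Expand the product. All terms of degree below $M$ cancel between the two mixtures, and the remaining terms are orthogonal. A covariate falls in the cell with probability at most $Ch^D$. The expected squared difference of the two mixture likelihood ratios is therefore at most

$$
\sum_{k\ge M}\binom nk\big(Ch^{2s+D}\big)^k\le\sum_{k\ge M}\frac{C^k}{k!}.
$$

This decays faster than every power of $n$. By Cauchy-Schwarz and a sum over the polynomially many cells, the TVD between the sample laws tends to zero.

*The targets are separated.* Suppose that $|\theta-\theta_0|=o(b)$. At the crossing, $z=-R+o(b)$ and $\chi(z/h)=1$. On cube $j$, this gives $z/b=-\psi_j\omega_j+o(1)$, because $b^s=o(b)$. Hence

$$
R=\psi_j\omega_jb+\kappa b^s\psi_j\cos(\pi\psi_j\omega_j)+o(b^s),
$$

uniformly in $u$ and $\omega$.

Let $P_u$ be the Taylor polynomial of degree $m$ at zero of $t\mapsto\int_{-t}^0A_\theta(u,v)\,dv$. Since $|\omega_jb|\le h^s$ and $h^{s(m+1)}=o(b^s)$,

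$$
\int_{-R}^0A_\theta(u,v)\,dv=P_u(\psi_j\omega_jb)+\kappa b^sA_\theta(u,0)\,\psi_j\cos(\pi\psi_j\omega_j)+o(b^s). \tag{18}
$$

The polynomial has the same expectation under both priors. By (17),

$$
\mathbb E_0\Gamma_\theta-\mathbb E_1\Gamma_\theta=2\kappa b^s\sum_j\int A_\theta(u,0)\,\psi_j\sin^M(\pi\psi_j/2)\,du+o(b^s).
$$

The weight $\psi_j\sin^M(\pi\psi_j/2)$ is nonnegative and equals one on a fixed fraction of each cube. Therefore

$$
|\mathbb E_0\Gamma_\theta-\mathbb E_1\Gamma_\theta|\ge c\kappa b^s . \tag{19}
$$

It remains to choose $\bar\theta$. Since $\mathbb E_0\omega_j=0$, (18) gives

$$
\mathbb E_0\Psi_p(\theta_0)=O(h^{2s}+b^s)=o(b).
$$

By (4), the function $\theta\mapsto\mathbb E_0L_p(\theta)$ is strongly convex on a fixed ball around $\theta_0$. It therefore has a stationary point $\bar\theta$ with $|\bar\theta-\theta_0|=o(b)$.

At this point $\mathbb E_0\Psi_p(\bar\theta)=0$, and (19) gives $|\mathbb E_1\Psi_p(\bar\theta)|\ge c\kappa b^s$. Finally, $2s+D-1>2s^2$, so the variance (16) is $o(b^{2s})$ under both priors. This proves Lemma 4. ∎

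### A.5 Corollaries 1–4

**Corollary 1.** Combine (3) with Propositions 1 and 2. The failure probability $C/n$ is negligible because $L_p\le1$ and $2\rho<1$. ∎

**Corollary 2.** Apply Lemma 4 with $\tau<1-2\alpha$. Under the first mixture, $C_n$ meets $\{|\theta-\bar\theta|\le cr_n\}$ with probability at least $1-\alpha-o(1)$.

Under the second mixture, it meets $\{|\theta-\bar\theta|\ge4cr_n\}$ with probability at least $1-\alpha-o(1)$. Under the first, it therefore meets that set with probability at least $1-\alpha-\tau-o(1)$.

Both events occur with probability at least $1-2\alpha-\tau-o(1)$, and then $\operatorname{diam}C_n\ge3cr_n$. The converse follows from Proposition 1. ∎

**Corollary 3.** We use Lepski's selection rule. The exponent $\rho(s,D)$ is continuous and increasing in $s$. Choose $s_-=s_1<\dots<s_I=s_+$ so that consecutive exponents differ by at most $\eta/2$. Let $B_i$ be the ball of radius $n^{-\rho(s_i,D)+\eta/2}$ around the output of Algorithm 1 for $s_i$.

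Return a point of $B_1\cap\dots\cap B_i$ for the largest $i$ that makes this set nonempty. An $s$-class is an $s_i$-class whenever $s_i\le s$. With probability at least $1-C/n$, all the corresponding balls contain $\theta^\ast$. The output then lies in the smallest of them, whose diameter is at most $2n^{-\rho(s,D)+\eta}$. ∎

**Corollary 4.** For the upper bound, apply Proposition 3 with $a[p]=p^x$ and $g[p]=p(\cdot,1)-tp^x$, and take the median over $G$ groups.

For the lower bound, $V(p^{(\xi)})-V(p_0)$ has the form (15) with $A=p_0^x/|\partial_Dg[p_0]|>0$ and no dependence on $\theta$. In each case of Appendix A.4, its means under the two priors differ by at least $cr_n$, while its variances are $o(r_n^2)$. The same testing argument applies. ∎

### A.6 The example of Section 3.2

Let $\lambda$ be the logistic or probit link, and write $\bar x=(1,x)$. Then

$$
L_p(\theta)=\int\Big|\tfrac\varepsilon2\cos(2\pi x_1)-\big\{\lambda(\theta^\top\bar x)-\tfrac12\big\}\Big|\,dx .
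$$

At $\theta=0$, the residuals vanish on the hyperplanes $x_1=1/4$ and $x_1=3/4$. They are transversal, and Assumption 2 holds once we show that $\theta^\ast=0$.

Consider the convex function

$$
\ell(t)=\int\big|\tfrac12\cos(2\pi x_1)-\lambda'(0)\,t^\top\bar x\big|\,dx .
$$

Its gradient at zero vanishes by symmetry. Its Hessian there is positive definite, because no nonzero affine function vanishes on both hyperplanes. Hence $\ell(t)-\ell(0)\ge c\min\{|t|,|t|^2\}$.

Since $\lambda''(0)=0$, we have $L_p(\theta)=\varepsilon\,\ell(\theta/\varepsilon)+O(|\theta|^3)$. It follows that $L_p(\theta)-L_p(0)\ge c|\theta|^2$ on a ball whose radius does not depend on $\varepsilon\in(0,1)$.

Outside that ball, $L_p(\theta)\ge c-\varepsilon/2$, whereas $L_p(0)\le\varepsilon/2$. For small $\varepsilon$, zero is therefore the unique minimizer, and the quadratic lower bound makes its Hessian positive definite. ∎
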